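# The Price of Perfect Covertness Over Quantum State-Dependent Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the covert capacity of a finite-dimensional quantum state-dependent channel, whose transmitter holds a purification of the channel state, depends on how covertness is measured. If the channel measures its state in the Schmidt basis, the receiver's output is classical, and a long key is shared, then it does not: vanishing trace distance, vanishing relative entropy, and exact equality of the warden's states give the same capacity. For every entangled pure state, in contrast, we construct a channel on which the last two criteria give a strictly smaller capacity than the first, even with an unlimited key. With Schmidt rank $d$, the two capacities can be one bit and arbitrarily close to $\log(d+1)$ bits. For general channels with a shared key, we derive one-shot and asymptotic inner bounds for any prescribed covertness exponent. We prove a matching converse for a class of channels in which the warden observes an alarm, under a symmetry condition that always holds when the state is maximally entangled. For these channels, the whole trade-off between rate and covertness exponent is given by sandwiched Rényi divergences. As consequences, the rates of ZivariFard, Chou, and Wang can fail under relative entropy, and their one-shot covertness bound needs an additional term.

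## I. Introduction

Over most memoryless channels, a transmitter that must avoid detection can send only $O(\sqrt n)$ bits in $n$ channel uses [2], [3]. Channel State Information (CSI) at the transmitter can lift this limit. For classical channels with non-causal CSI and a long shared key, the covert capacity is $\max[I(U;B)-I(U;S)]$, taken over inputs that leave the warden's output distribution unchanged [4]. Keyless schemes appear in [5]. In the square-root regime, the leading constant depends on the covertness metric [6]. At positive rates, the metric is usually chosen for convenience, and in steganography even exact equality of distributions is attainable [7].

ZivariFard, Chou, and Wang [1] obtained positive covert rates in the fully quantum model of [8], [9], where the CSI is one half of an entangled state. Achievable rates for other quantum channels followed in [10], [11]. The capacities in [1] are defined through trace distance, whereas its classical converses, like those of [4], assume a relative entropy constraint. To our knowledge, it has not been asked whether these criteria are interchangeable when the CSI is entangled.

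In this paper, we show that they are not. Let $\mathrm C(r)$ be the capacity when the warden's squared purified distance must be $o(2^{-nr})$. Then $r=0$ is the criterion of [1], and $r=\infty$ denotes perfect covertness.

- For every channel, we give an inner bound on $\mathrm C(r)$ using a shared key (Theorems 1 and 2). We also give keyless relative entropy versions of the regions of [1] (Corollary 1).
- With classical CSI, a classical receiver, and a long key, $\mathrm C(r)$ does not depend on $r$ (Theorem 3).
- For the symmetric alarm channels of Section II-C, we determine $\mathrm C(r)$ for all $r\in[0,\infty]$ (Theorem 4).
- A pure state is entangled if and only if the two metrics give different capacities on some channel with a classical receiver (Corollary 3).

The reason for the gap is as follows. A transmitter with classical CSI can compare its intended input with the state, and stay silent if the pair would be revealing. The Uhlmann encoder of [1] only steers the channel to a state close to the intended one, and the transmitter cannot tell when the difference has been noticed. Our converse shows that this difference can be reduced only by giving up rate.

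Our scheme uses random binning as in [12]. The use of operator concentration to build a measurement with a rare abort outcome comes from [13], [14], and one of our penalty terms adapts Matsumoto's reverse test [15]. The exponent that we obtain has the form of the smoothing exponent of the max-relative entropy, found by Li, Yao, and Hayashi [16]. The main difficulty in the achievability proof is to smooth every codeword while keeping their sum below $(1+o(1))\rho_S^{\otimes n}$. In the converse, it is to handle arbitrary encoders, which may use the innocent symbol.

Related work without a covertness constraint includes the soft-covering exponents of random codebooks [17], [18] and the gap between exact and approximate classical channel synthesis [19].

*Notation:* Systems are finite-dimensional and logarithms are to base 2. We write $\mathrm F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1$, $\mathrm P^2=1-\mathrm F^2$, $\mathbb D$ for relative entropy, and $H_\alpha$ for Rényi entropy. The sandwiched Rényi divergence is $\tilde D_\alpha=\frac1{\alpha-1}\log\tilde Q_\alpha$, where
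$$\tilde Q_\alpha(\sigma\|\rho)=\operatorname{Tr}\big[(\rho^{\frac{1-\alpha}{2\alpha}}\sigma\rho^{\frac{1-\alpha}{2\alpha}})^\alpha\big].$$
For $\alpha>1$, it is additive, satisfies data processing, and increases from $\mathbb D$ to $\tilde D_\infty(\sigma\|\rho)=\log\min\{\ell:\sigma\le\ell\rho\}$. The projector onto the non-negative eigenspaces of $Y-X$ is $\{X\le Y\}$, and $\bar Q=\mathbb I-Q$. If $\rho$ has $v$ distinct eigenvalues, the pinching $\mathcal E_\rho$ onto its eigenspaces satisfies [20, Lemma 3 and Eq. (2.23)]
$$\sigma\le v\,\mathcal E_\rho(\sigma),\qquad \tilde D_\alpha(\sigma\|\rho)\le\tilde D_\alpha(\mathcal E_\rho(\sigma)\|\rho)+2\log v.\tag{1}$$
We set $r/(\alpha-1)=0$ when $\alpha=\infty$, even if $r=\infty$.

## II. Problem Statement

### A. One-Shot Regime

The channel $\mathcal N_{AS\to BE}$ has marginal $\mathcal N_B$ to the receiver and $\mathcal N_E$ to the warden. The transmitter holds the part $\bar S$ of a pure state $\rho_{\bar SS}$. We restrict $S$ to the support of $\rho_S$, denote its dimension by $d$, and let $v_S$ be the number of distinct eigenvalues of $\rho_S$. An idle transmitter sends $\phi_0$, and the warden then sees $\rho_0=\mathcal N_E(\phi_0\otimes\rho_S)$.

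**Definition 1.** A code consists of

- a uniform message $M\in\mathcal M$ and an independent uniform shared key $W\in\mathcal W$, both unknown to the warden;
- an encoding channel $\bar S\to A$ for each $(m,w)$;
- a decoding Positive Operator-Valued Measure (POVM) on $B$ for each $w$.

Its error probability is $P_e=\mathbb P\{\hat M\ne M\}$, and $\hat\rho_E$ is the warden's average state. The code is keyless, as in [1], if $|\mathcal W|=1$.

Since $\rho_{\bar SS}$ is pure, Uhlmann's theorem shows that an encoder can produce exactly those joint states whose marginal on $S$ is $\rho_S$. We therefore specify encoders by states $\omega^{m,w}_{AS}$ with this marginal.

### B. Asymptotic Regime

**Definition 2.** Consider codes for $\mathcal N^{\otimes n}$ and $\rho_{\bar SS}^{\otimes n}$ with $|\mathcal M|=\lfloor2^{nR}\rfloor$, any finite key, and $P_e\to0$. Each capacity below is the supremum of $R$ under the stated constraint:
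$$\begin{aligned}
\mathrm C(r),\ 0\le r<\infty:&\quad 2^{nr}\,\mathrm P^2(\hat\rho_{E^n},\rho_0^{\otimes n})\to0,\\
\mathrm C_{\mathbb D}:&\quad \mathbb D(\hat\rho_{E^n}\|\rho_0^{\otimes n})\to0,\\
\mathrm C(\infty):&\quad \hat\rho_{E^n}=\rho_0^{\otimes n}\text{ for all large }n.
\end{aligned}$$

Thus $\mathrm C(0)$ is the trace distance capacity, and $\mathrm C(\infty)\le\mathrm C_{\mathbb D}\le\mathrm C(0)$ by Pinsker's inequality. If $\rho_0$ is pure, the relative entropy is either zero or infinite, so $\mathrm C_{\mathbb D}=\mathrm C(\infty)$.

We call a finite ensemble $\rho_{UAS}=\sum_up(u)|u\rangle\langle u|\otimes\rho_{AS|u}$ *admissible* if its marginal on $S$ is $\rho_S$ and $\mathcal N_E(\rho_{AS})=\rho_0$.

### C. Special Case: Alarm Channels

**Definition 3.** Fix pure states $\Phi_1,\dots,\Phi_L$ on $A'S$, and let $\sigma_u=\operatorname{Tr}_{A'}\Phi_u$. The associated *alarm channel* has input $A=XA'$ and acts as follows.

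- It measures $X\in\{0,\dots,L\}$ and gives the outcome to the receiver.
- If $X=u\ne0$, it measures $\{\Phi_u,\mathbb I-\Phi_u\}$ on $A'S$.
- The warden receives $E=1$, an alarm, if the outcome $\mathbb I-\Phi_u$ occurs, and $E=0$ otherwise.

The innocent input has $X=0$.

Here $\rho_0$ is pure, and $\mathrm P^2(\hat\rho_{E^n},\rho_0^{\otimes n})=\frac12\|\hat\rho_{E^n}-\rho_0^{\otimes n}\|_1$ is the probability of at least one alarm.

An alarm channel is *symmetric* if a finite group acts on $S$ by unitaries $V_g$ and on $\{1,\dots,L\}$ by permutations, such that

- $V_g\sigma_uV_g^\dagger=\sigma_{gu}$ and $V_g\rho_SV_g^\dagger=\rho_S$;
- every invariant operator on $S$ commutes with $\rho_S$.

When $\rho_S=\mathbb I/d$, every alarm channel is symmetric under the trivial group.

## III. Communication With a Prescribed Covertness Exponent

In this section, we give a one-shot code for an arbitrary channel and derive its asymptotic rates. We then show that these rates are optimal for classical CSI and a classical receiver.

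### A. One-Shot Results

**Theorem 1.** Let $\rho_{UAS}$ be admissible, and choose operators $0\le\omega_u\le p(u)\rho_{AS|u}$. Put $\nu_u=\operatorname{Tr}_A\omega_u$ and $\beta=1-\sum_u\operatorname{Tr}\nu_u$. For $N=|\mathcal M||\mathcal W|$, $\epsilon\in(0,1]$, $s\in(0,1)$, and $\alpha\in(1,\infty)$, define
$$\mu=\frac{\epsilon^2}{2v_SN\ln(4dN)},\qquad\kappa=\frac{5v_S}{\epsilon^3}\,\mu^{1-\alpha}\sum_u\tilde Q_\alpha(\nu_u\|\rho_S).$$
There is a code with $\mathrm P^2(\hat\rho_E,\rho_0)\le\kappa$ and
$$P_e\le8|\mathcal W|^{-s}\sum_u\operatorname{Tr}\big[(p(u)\rho_{B|u})^{1-s}\rho_B^s\big]+\beta+3\epsilon+2\sqrt\kappa.\tag{2}$$
If $\nu_u\le\mu\rho_S$ for all $u$, both bounds hold with $\kappa$ replaced by $0$.

The code partitions the whole ensemble into bins, so averaging over the message and key introduces no sampling error. The part of the ensemble outside the $\omega_u$ is kept in every bin, although it carries no message.

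*Proof.*

*Pinching:* Write $\mathcal E=\mathcal E_{\rho_S}$ and define
$$Q_u=\{\mathcal E(\nu_u)\le\mu\rho_S\},\qquad Z=\sum_u\bar Q_u\nu_u\bar Q_u,\qquad G=\{v_S\mathcal E(Z)\le\epsilon^2\rho_S\}.$$
The projectors $Q_u$ and $G$ commute with $\rho_S$. Let $\omega_*=\rho_{AS}-\sum_u\omega_u$. For $i\in\mathcal U\cup\{*\}$, let $Y_i=\sqrt{\omega_i}$, and put
$$\tilde Y_u=GQ_uY_u,\qquad\tilde Y_*=GY_*,\qquad\tilde\omega_i=\tilde Y_i\tilde Y_i^\dagger,\qquad\tilde\omega=\sum_i\tilde\omega_i.$$

**Lemma 1.** With $\gamma=2\epsilon\kappa/5$,
$$\operatorname{Tr}_A\tilde\omega_u\le v_S\mu\rho_S,\qquad\operatorname{Tr}_A\tilde\omega\le(1+\epsilon)^2\rho_S,\qquad\sum_i\|Y_i-\tilde Y_i\|_2^2\le\gamma.\tag{3}$$

The lemma is proved in Appendix A. If $\nu_u\le\mu\rho_S$ for all $u$, then $Q_u=G=\mathbb I$, and (3) holds with $\gamma=0$.

*Codebook Generation:* Give each $u$ an independent uniform label $h(u)=(m(u),w(u))$, and let
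$$\Theta_{m,w}=\tilde\omega_*+N\sum_{u:h(u)=(m,w)}\tilde\omega_u.$$
For independent random $d\times d$ matrices $0\le X_u\le b\mathbb I$ with $\sum_u\mathbb EX_u\le a\mathbb I$, the matrix Bernstein inequality [21, Theorem 1.4] gives
$$\mathbb P\Big\{\lambda_{\max}\Big(\sum_u(X_u-\mathbb EX_u)\Big)\ge t\Big\}\le d\exp\Big(\frac{-t^2}{2b(a+t/3)}\Big).$$
Apply this to $X_u=N\,\mathbf 1\{h(u)=(m,w)\}\,\rho_S^{-1/2}(\operatorname{Tr}_A\tilde\omega_u)\rho_S^{-1/2}$. By (3), we may take $a=(1+\epsilon)^2$ and $b=Nv_S\mu$. For $t=\epsilon a$, the bound is at most $d\,e^{-\epsilon^2/(2b)}=1/(4N)$. Hence, with probability at least $3/4$,
$$c\operatorname{Tr}_A\Theta_{m,w}\le\rho_S\quad\text{for all }(m,w),\qquad c\triangleq(1+\epsilon)^{-3}.\tag{4}$$

*Encoding:* When (4) holds,
$$\omega^{m,w}=c\,\Theta_{m,w}+\phi_0\otimes(\rho_S-c\operatorname{Tr}_A\Theta_{m,w})\tag{5}$$
is a state with marginal $\rho_S$, and so defines an encoder. The second term is an abort, on which the transmitter stays idle.

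*Decoding:* Let $\Pi_u=\{\rho_B/|\mathcal W|\le p(u)\rho_{B|u}\}$. Given $w$, the receiver applies the square-root measurement $\{\Lambda_u\}$ of the family $\{\Pi_u:w(u)=w\}$ and outputs $m(\hat u)$.

*Error Analysis:* Let $e(h)=\sum_up(u)\operatorname{Tr}[(\mathbb I-\Lambda_u)\rho_{B|u}]$. Then
$$\begin{aligned}\mathbb E\,e(h)&\overset{(a)}\le\sum_u\Big(2p(u)\operatorname{Tr}[\bar\Pi_u\rho_{B|u}]+\tfrac4{|\mathcal W|}\operatorname{Tr}[\Pi_u\rho_B]\Big)\\&\overset{(b)}\le4|\mathcal W|^{-s}\sum_u\operatorname{Tr}\big[(p(u)\rho_{B|u})^{1-s}\rho_B^s\big],\end{aligned}$$
where

- $(a)$ uses the inequality $\mathbb I-\Lambda_u\le2\bar\Pi_u+4\sum_{u'\ne u:\,w(u')=w(u)}\Pi_{u'}$ of [22];
- $(b)$ uses $\operatorname{Tr}[X\bar\Pi]+\operatorname{Tr}[Y\Pi]\le\operatorname{Tr}[X^{1-s}Y^s]$ for $X,Y\ge0$ and $\Pi=\{Y\le X\}$ [23].

With probability at least $1/4$, both (4) and $e(h)\le2\mathbb E\,e(h)$ hold. Fix such an $h$, and let $\Omega_u=\mathcal N_B^\dagger(\Lambda_u)$. By (5), the success probability is at least $c\sum_u\|\Omega_u^{1/2}\tilde Y_u\|_2^2$. The same sum with $Y_u$ in place of $\tilde Y_u$ lies in $[1-e(h)-\beta,1]$. The triangle inequality and (3) therefore give
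$$1-P_e\ge c\,(1-e(h)-\beta-2\sqrt\gamma).$$
Since $1-c\le3\epsilon$ and $\gamma\le\kappa$, this proves (2).

*Covertness Analysis:* For every $h$, the average of $\Theta_{m,w}$ is exactly $\tilde\omega$. Take a measurement on $E$ whose outcome distributions under $\hat\rho_E$ and $\rho_0$ have fidelity $\mathrm F(\hat\rho_E,\rho_0)$; one exists by [24]. Let $t_y$, $a_y$, and $b_y$ be the weights of outcome $y$ under $\rho_0$, $\mathcal N_E(\tilde\omega)$, and $\mathcal N_E(\phi_0\otimes\operatorname{Tr}_A\tilde\omega)$, respectively. Its probability under $\hat\rho_E$ is then $ca_y+(t_y-cb_y)$.

For any POVM $\{\Xi_y\}$ on $AS$,
$$\sum_y\Big(\sqrt{\operatorname{Tr}\Xi_y\tilde\omega}-\sqrt{\operatorname{Tr}\Xi_y\rho_{AS}}\Big)^2\le\sum_{y,i}\|\Xi_y^{1/2}(\tilde Y_i-Y_i)\|_2^2\le\gamma.$$
Both $\rho_{AS}$ and $\phi_0\otimes\rho_S$ produce $\rho_0$. Hence $\sum_y(\sqrt{a_y}-\sqrt{t_y})^2$ and $\sum_y(\sqrt{b_y}-\sqrt{t_y})^2$ are each at most $\gamma$. Therefore,
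$$\begin{aligned}
\mathrm P^2(\hat\rho_E,\rho_0)&\le2-2\mathrm F(\hat\rho_E,\rho_0)=\sum_y\big(\sqrt{ca_y+t_y-cb_y}-\sqrt{t_y}\big)^2\\
&\overset{(a)}\le c\gamma+\sum_y\big(\sqrt{t_y-cb_y}-\sqrt{(1-c)t_y}\big)^2\\
&\overset{(b)}\le c\gamma+\frac{c^2(2+\epsilon)^2}{1-c}\,\gamma\overset{(c)}\le\frac{7\gamma}{3\epsilon}\le\kappa,
\end{aligned}$$
where

- $(a)$ uses $(\sqrt{x+x'}-\sqrt{z+z'})^2\le(\sqrt x-\sqrt z)^2+(\sqrt{x'}-\sqrt{z'})^2$;
- $(b)$ bounds each term by $c^2(t_y-b_y)^2/((1-c)t_y)$ and uses $b_y\le(1+\epsilon)^2t_y$ from (3), which also shows that terms with $t_y=0$ vanish;
- $(c)$ uses $c(2+\epsilon)^2\le4$ and $c/(1-c)\le1/(3\epsilon)$. ∎

### B. Asymptotic Results

For a state $\tau_{AS}$, define
$$\hat D(\tau_{AS})=\inf\sum_jp(j)\log\frac{p(j)}{q(j)}.$$
The infimum runs over finite decompositions into states, $\tau_{AS}=\sum_jp(j)\tau_{AS|j}$, and weights $q(j)>0$ with $\sum_jq(j)\tau_{S|j}\le\rho_S$. Data processing and the trivial decomposition give
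$$\mathbb D(\tau_S\|\rho_S)\le\hat D(\tau_{AS})\le\tilde D_\infty(\tau_S\|\rho_S).\tag{6}$$
The first inequality is an equality if $\tau_{AS}=\sum_jp(j)\tau_{A|j}\otimes|j\rangle\langle j|$ for an eigenbasis $\{|j\rangle\}$ of $\rho_S$, since we may take the eigenvalues as $q(j)$.

For an admissible ensemble and $\alpha\in(1,\infty]$, let
$$\Delta_\alpha=\sum_up(u)\min\big\{\tilde D_\alpha(\rho_{S|u}\|\rho_S),\ \hat D(\rho_{AS|u})\big\}.$$
This penalty tends to $I(U;S)$ as $\alpha\downarrow1$.

**Theorem 2.** For every admissible $\rho_{UAS}$, $r\in[0,\infty]$, and $\alpha\in(1,\infty]$,
$$\mathrm C(r)\ge I(U;B)-\Delta_\alpha-\frac r{\alpha-1}.$$
Any key rate above $H(U|B)$ suffices. No key is needed if $\rho_0$ is pure.

*Proof.* Fix $\eta>0$. Let $\mathcal U_1$ be the set of letters at which $\hat D$ attains the minimum. Write $\Delta_\alpha=D_1+D_2$, where $D_1$ is the contribution of $\mathcal U_1$. For each $u\in\mathcal U_1$, choose a decomposition with weights $p(j|u)$, $q(j|u)$ that comes within $\eta$ of the infimum.

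Expand $p(u^n)\rho_{A^nS^n|u^n}$ using these decompositions. Let $\omega_{u^n}$ be the sum of the terms that satisfy
$$p(u^n)\le2^{-n(H(U)-\eta)},\qquad\sum_{t:u_t\in\mathcal U_1}\log\frac{p(j_t|u_t)}{q(j_t|u_t)}\le n(D_1+2\eta),$$
$$\sum_{t:u_t\notin\mathcal U_1}\tilde D_\alpha(\rho_{S|u_t}\|\rho_S)\le n(D_2+\eta).$$
By Hoeffding's inequality, $\beta$ decays exponentially.

Each non-zero $\nu_{u^n}$ equals $p(u^n)\,\tau\otimes\bigotimes_{t:u_t\notin\mathcal U_1}\rho_{S|u_t}$, where $\tau$ acts on the other $k$ positions. We have $\operatorname{Tr}\tau\le1$, and the second condition gives $\tau\le2^{n(D_1+2\eta)}\rho_S^{\otimes k}$. Since $\tilde D_\alpha\le\tilde D_\infty$, it follows that $\tilde Q_\alpha(\tau\|\rho_S^{\otimes k})\le2^{n(\alpha-1)(D_1+2\eta)}$. Hence, for finite $\alpha$,
$$\sum_{u^n}\tilde Q_\alpha(\nu_{u^n}\|\rho_S^{\otimes n})\le2^{-n(\alpha-1)(H(U)-\Delta_\alpha-4\eta)}.$$
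For $\alpha=\infty$, (6) gives $\mathcal U_1=\mathcal U$, so $\nu_{u^n}\le2^{-n(H(U)-\Delta_\infty-4\eta)}\rho_S^{\otimes n}$.

Apply Theorem 1 with $\epsilon=n^{-2}$ and key rate $R_W$. The state $\rho_S^{\otimes n}$ has at most $(n+1)^d$ distinct eigenvalues, so $\mu=2^{-n(R+R_W)+O(\log n)}$. Suppose that
$$R_W>H(U|B),\qquad R+R_W<H(U)-\Delta_\alpha-\frac r{\alpha-1}-4\eta.\tag{7}$$
The function $\log\sum_u\operatorname{Tr}[(p(u)\rho_{B|u})^{1-s}\rho_B^s]$ vanishes at $s=0$ with slope $H(U|B)$. Thus the first term of (2) decays exponentially for small $s$. For finite $\alpha$, (7) gives $2^{nr}\kappa\to0$. For $\alpha=\infty$, the last statement of Theorem 1 applies for large $n$. Letting $R_W\downarrow H(U|B)$ and $\eta\downarrow0$ proves the bound.

If $\rho_0$ is pure, then $\mathrm P^2=1-\operatorname{Tr}[\hat\rho_{E^n}\rho_0^{\otimes n}]$ is an average over $w$, as is $P_e$. Some fixed $w$ makes both at most three times their averages. ∎

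The same code gives relative entropy counterparts of [1, Theorems 2 and 6]. In that setting the encoder also outputs a key $K$ of rate $R_K$, which the receiver must recover. Below, $\pi$ denotes a uniform state.

**Corollary 1.** Let $\rho_{UAS}$ be admissible, and let $R,R_K\ge0$ satisfy
$$R<I(U;B)-\Delta_\infty,\qquad R_K<I(U;B)-I(U;E).$$
Then there are codes without a pre-shared key that deliver $(M,K)$ reliably and have $\mathbb D(\hat\rho_{KE^n}\|\pi_K\otimes\rho_0^{\otimes n})\to0$. If also $R+R_K<I(U;B)-I(U;E)$, the same holds with $MK$ in place of $K$.

*Proof.* Use the code for $\alpha=\infty$, and give each $u^n$ a further independent uniform label $k(u^n)$. The encoder outputs $k(u^n)$ on the term $u^n$ of (5), and a constant on the other terms. The bound (2) counted only the event $\hat u^n=u^n$ as a success, so it applies to $(M,K)$.

Compare the actual state of $MWKA^nS^n$ with the ideal state obtained by labelling $U^n$ in $\rho_{UAS}^{\otimes n}$. Both dominate
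$$c\sum_{u^n}|h(u^n),k(u^n)\rangle\langle h(u^n),k(u^n)|\otimes\omega_{u^n},$$
which has trace $c(1-\beta)$. Their trace distance is therefore $O(n^{-2})$.

A uniformly random function of $U^n$ with rate below $H(U|E)$ is exponentially close, in expected trace distance, to being uniform and independent of $E^n$ [25]. For $R_W$ close to $H(U|B)$, this applies to $WK$, or to $MWK$ in the second case. By Markov's inequality, we can choose labels that satisfy this together with the two requirements in the proof of Theorem 1. We then fix a good value of $w$. The resulting code is reliable and has trace distance $O(n^{-2})$ from the target.

Each state (5) is at most $N\rho_{AS}^{\otimes n}+(\phi_0\otimes\rho_S)^{\otimes n}$. The warden's state is thus supported within the support of $\rho_0^{\otimes n}$. On this support the logarithm of the target state has norm $O(n)$, so Fannes' inequality bounds the relative entropy by $O(1/n)$. ∎

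### C. Optimal Classical Results

**Theorem 3.** Suppose that $B$ is classical and that $\mathcal N$ is unchanged when $S$ is first measured in some eigenbasis of $\rho_S$. Then, with an unlimited key and for all $r\in[0,\infty]$,
$$\mathrm C(r)=\mathrm C_{\mathbb D}=\max_{\rho_{UAS}\text{ admissible}}[I(U;B)-I(U;S)].$$

*Proof.* Measuring $S$ preserves admissibility and $I(U;B)$, and does not increase $I(U;S)$. Afterwards $\Delta_\infty=I(U;S)$, by the equality case of (6). Theorem 2 gives the lower bound on $\mathrm C(\infty)$.

For the upper bound on $\mathrm C(0)$, record the measured sequence $S^n$, so that $M,W,S^n,B^n$ are jointly classical. Let $T$ be a uniform position and $U=(T,M,W,B^{T-1},S_{T+1}^n)$. Fano's inequality and the Csiszár sum identity give $R\le I(U;B_T)-I(U;S_T)+o(1)$, as in [4, proof of Theorem 3].

The variable $U$ is obtained without acting on $A_TS_T$. It therefore defines an ensemble on $AS$ with marginal $\rho_S$ and $\|\rho_E-\rho_0\|_1=o(1)$. By Carathéodory's theorem, $(\dim AS)^2+1$ letters suffice to preserve the average state and the objective. A convergent subsequence then yields an admissible ensemble with $R\le I(U;B)-I(U;S)$. ∎

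For fully classical channels, this value of $\mathrm C_{\mathbb D}$ is due to [4].

## IV. Covert Capacity of Alarm Channels

In this section, we show that the penalty in Theorem 2 is optimal for symmetric alarm channels. We then evaluate it on two examples.

### A. Optimal Quantum Results

Let $\mathcal P$ be the set of distributions $p$ on $\{0,\dots,L\}$ with $\sum_{u\ge1}p_u\sigma_u\le\rho_S$. For $p\in\mathcal P$, define the state $\sigma_0$ by $p_0\sigma_0=\rho_S-\sum_{u\ge1}p_u\sigma_u$, taking $\sigma_0=\rho_S$ if $p_0=0$. Let
$$f_\alpha(p)=H(p)-p_0\,\mathbb D(\sigma_0\|\rho_S)-\sum_{u\ge1}p_u\tilde D_\alpha(\sigma_u\|\rho_S).$$

**Theorem 4.** For every alarm channel and $r\in[0,\infty]$,
$$\mathrm C(r)\le\sup_{1<\alpha\le\infty}\ \max_{p\in\mathcal P}\Big[f_\alpha(p)-\frac r{\alpha-1}\Big].\tag{8}$$
If $r=0$ or the channel is symmetric, equality holds and no key is needed. In particular, a symmetric alarm channel has $\mathrm C_{\mathbb D}=\mathrm C(\infty)=\max_pf_\infty(p)$.

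*Proof.*

*Achievability:* For $p\in\mathcal P$, take $\rho_{AS|0}=\phi_0\otimes\sigma_0$ and $\rho_{AS|u}=|u\rangle\langle u|\otimes\Phi_u$ for $u\ge1$. This ensemble is admissible, and $I(U;B)=H(p)$. For $r=0$, apply Theorem 2 and let $\alpha\downarrow1$.

Now suppose that the channel is symmetric. The function $f_\alpha$ is invariant under the group. It is also concave, because $p_0\mathbb D(\sigma_0\|\rho_S)=\mathbb D(p_0\sigma_0\|p_0\rho_S)$ is convex in $p$. It therefore has an invariant maximizer. For this maximizer $\sigma_0$ is invariant and commutes with $\rho_S$, so $\hat D(\phi_0\otimes\sigma_0)=\mathbb D(\sigma_0\|\rho_S)$. Theorem 2 then achieves the right-hand side of (8) without a key.

*Reduction to One Type:* Consider codes of rate $R$ with $P_e\to0$ and alarm probability $\delta_n=o(2^{-nr})$, where $r<\infty$. Since $B^n=X^n$ is classical, we may assume a deterministic decoder $\hat m(x^n,w)$. On $A'^nS^n$, define
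$$\theta_{x^n}=\frac1{|\mathcal M||\mathcal W|}\sum_w\langle x^n|\,\omega^{\hat m(x^n,w),w}\,|x^n\rangle,\qquad\Phi_{x^n}=\bigotimes_{t:x_t\ne0}\Phi_{x_t},$$
where $\Phi_{x^n}$ acts as the identity on the other positions. The $\theta_{x^n}$ are the correctly decoded part of the average input. Hence
$$\sum_{x^n}\operatorname{Tr}\theta_{x^n}=1-P_e,\qquad\sum_{x^n}\operatorname{Tr}[\theta_{x^n}\bar\Phi_{x^n}]\le\delta_n.$$
Every encoder state has marginal $\rho_S^{\otimes n}$, so
$$\operatorname{Tr}_{A'^n}\theta_{x^n}\le\frac{\rho_S^{\otimes n}}{|\mathcal M|},\qquad\sum_{x^n}\operatorname{Tr}_{A'^n}\theta_{x^n}\le\rho_S^{\otimes n}.\tag{9}$$

Define the mass of a type class as the sum of $\operatorname{Tr}\theta_{x^n}$ over it, and its alarm mass as the sum of $\operatorname{Tr}[\theta_{x^n}\bar\Phi_{x^n}]$. The classes of mass below $\frac14(n+1)^{-L}$ have total mass at most $1/4$. So do the classes whose alarm mass exceeds $4\delta_n$ times their mass. Once $P_e<1/2$, some class $\mathcal T_n$ is of neither kind. Let $a_n$ be its mass, and pass to a subsequence along which its type converges to some $p$.

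Fix $x^n\in\mathcal T_n$. For each $y^n\in\mathcal T_n$, permute the positions of $\theta_{y^n}$ so that $y^n$ becomes $x^n$. Sum the results and divide by $a_n$. This gives a state $\tau$ with
$$\operatorname{Tr}[\tau\bar\Phi_{x^n}]\le4\delta_n,\qquad\tau_{S^n}\le\frac{|\mathcal T_n|}{a_n|\mathcal M|}\rho_S^{\otimes n}\le2^{n(H(p)-R)+o(n)}\rho_S^{\otimes n}.\tag{10}$$

*The Innocent Positions:* For a state $\xi$ on $S^k$, let $\operatorname{av}(\xi)$ be the average of its one-position marginals. Subadditivity and concavity of entropy give
$$\xi\le\ell\rho_S^{\otimes k}\quad\Longrightarrow\quad k\,\mathbb D(\operatorname{av}(\xi)\|\rho_S)\le\mathbb D(\xi\|\rho_S^{\otimes k})\le\log\ell.\tag{11}$$
Permutations do not change $\operatorname{av}$. By (9), the unpermuted sum divided by $a_n$ has $S^n$-marginal at most $\rho_S^{\otimes n}/a_n$. Hence (11) gives $\operatorname{av}(\tau_{S^n})\to\rho_S$.

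Let $T=\{t:x_t\ne0\}$. By (10), the marginal of $\tau_{S^n}$ at each $t\in T$ is within $O(\sqrt{\delta_n})$ of $\sigma_{x_t}$. It follows that $p\in\mathcal P$. If $p_0>0$, it also follows that $\operatorname{av}(\tau_{S_{T^c}})\to\sigma_0$.

*Conditioning on a Rare Event:* Let
$$J(r)=\inf_{\alpha>1}\Big[\sum_{u\ge1}p_u\tilde D_\alpha(\sigma_u\|\rho_S)+\frac r{\alpha-1}\Big].$$

**Lemma 2.** For each $\eta>0$ and all large $n$ in the subsequence, there is a projector $\Gamma$ on $S_T$ such that $z_n\triangleq\operatorname{Tr}[\Gamma\bigotimes_{t\in T}\sigma_{x_t}]$ satisfies
$$z_n\ge\tfrac12\,2^{-nr},\qquad\operatorname{Tr}[\Gamma\rho_S^{\otimes|T|}]\le z_n2^{-n(J(r)-\eta)}.$$

The lemma is proved in Appendix B. The event $\Gamma$ is much more likely than an alarm, so conditioning on it hardly disturbs the innocent positions.

To see this, let $|\Phi\rangle=\bigotimes_{t\in T}|\Phi_{x_t}\rangle$. By (10), a purification of $\tau$ has the form $|\tau\rangle=|\Phi\rangle|\chi\rangle+|e\rangle$ with $\|e\|^2\le4\delta_n$. Then
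$$z_n^{-1/2}\Gamma|\tau\rangle=|\Phi'\rangle|\chi\rangle+|e'\rangle,\qquad\|\Phi'\|=1,\quad\|e'\|^2\le4\delta_n/z_n\to0.$$
The marginal of this vector on $S_{T^c}$ is $\xi=z_n^{-1}\operatorname{Tr}_{S_T}[\Gamma\tau_{S^n}\Gamma]$. Both $\xi$ and $\tau_{S_{T^c}}$ are within $o(1)$ of the marginal of $\chi$ in trace norm. Hence $\operatorname{Tr}\xi\to1$, and $\operatorname{av}(\xi)\to\sigma_0$ if $p_0>0$.

On the other hand, (10) and Lemma 2 give
$$\xi\le2^{n(H(p)-R-J(r)+\eta)+o(n)}\rho_S^{\otimes|T^c|}.$$
Apply (11) to $\xi/\operatorname{Tr}\xi$, or simply take the trace if $p_0=0$. Letting $n\to\infty$ and then $\eta\downarrow0$ yields
$$R\le H(p)-p_0\mathbb D(\sigma_0\|\rho_S)-J(r),\tag{12}$$
which proves (8) for finite $r$.

If $\delta_n=0$, then (12) holds with the same $p$ for every finite $r$. As $r\to\infty$, $J(r)\to\sum_{u\ge1}p_u\tilde D_\infty(\sigma_u\|\rho_S)$. This proves (8) for $r=\infty$. ∎

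**Corollary 2.** Suppose that a symmetric alarm channel has a group that is transitive on $\{1,\dots,L\}$, and that $\frac1L\sum_{u\ge1}\sigma_u=\rho_S$. Then
$$\mathrm C(r)=\sup_{1<\alpha\le\infty}\Big[\log\big(1+L\,2^{-\tilde D_\alpha(\sigma_1\|\rho_S)}\big)-\frac r{\alpha-1}\Big].$$

*Proof.* An invariant $p$ is uniform on the non-zero letters and has $\sigma_0=\rho_S$. Maximizing over $p_0$ gives the formula. ∎

### B. Examples and Consequences

**Special Case 1 (Phase Channel).** Let $\rho_S=\sum_{j=0}^{d-1}\lambda_j|j\rangle\langle j|$ and $L\ge d$. Take $A'$ trivial and
$$|\Phi_u\rangle=\sum_j\sqrt{\lambda_j}\,e^{2\pi iuj/L}|j\rangle.$$
The input and both outputs of this channel are classical, and only its state is quantum. The cyclic group generated by $\operatorname{diag}(e^{2\pi ij/L})$ satisfies the conditions of Corollary 2. Moreover,
$$\tilde D_\alpha(\Phi_u\|\rho_S)=\frac\alpha{\alpha-1}\log\sum_j\lambda_j^{1/\alpha}=H_{1/\alpha}(\lambda).$$
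Hence
$$\mathrm C(0)=\log\big(1+L2^{-H(\lambda)}\big),\qquad\mathrm C_{\mathbb D}=\mathrm C(\infty)=\log(1+L/d).$$
For $L=d$, the second capacity is exactly one bit. The first approaches $\log(d+1)$ as $\lambda$ approaches a point mass.

The full loss already occurs at a finite exponent. Let $r^*=\mathbb D(\mathbb I/d\,\|\rho_S)$. Jensen's inequality gives $H_{1/\alpha}(\lambda)\ge\log d-r^*/(\alpha-1)$, and therefore
$$\mathrm C(r)=\log(1+L/d)\quad\text{for all }r\ge r^*.\tag{13}$$

**Special Case 2 (Maximally Entangled CSI).** Let $\rho_S=\mathbb I/d$ and $L=d$. Let the $\Phi_u$ purify the cyclic shifts of $\operatorname{diag}(q)$, for a distribution $q$. Then $\tilde D_\alpha(\sigma_u\|\rho_S)=\log d-H_\alpha(q)$, so
$$\mathrm C(0)=\log\big(1+2^{H(q)}\big),\qquad\mathrm C_{\mathbb D}=\mathrm C(\infty)=\log\Big(1+\frac1{\max_jq_j}\Big).$$
If $q$ has one entry $1/2$ and is otherwise uniform, these are $\log(1+2\sqrt{d-1})$ and $\log3$.

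**Corollary 3.** A pure state $\rho_{\bar SS}$ is entangled if and only if some channel with classical $B$ has $\mathrm C_{\mathbb D}<\mathrm C(0)$.

*Proof.* If the state is a product, then $d=1$ and Theorem 3 applies. If $d\ge2$ and $\lambda$ is not uniform, use Special Case 1. If $\lambda$ is uniform, use Special Case 2 with a non-uniform $q$ of full support. ∎

In both examples $I(U;E)=0$, and the rate of [1, Corollary 1] attains $\mathrm C(0)$. That rate is therefore not achievable in general under relative entropy.

**Remark 1 (Comparing with [1, Theorem 1]).** Apply that theorem to $n$ channel uses with $R_K=0$ and a parameter $a\in(0,\frac12)$. It gives $P_e\to0$ whenever
$$R_J>\tilde D_{1+a}(\rho_{US}\|\rho_U\otimes\rho_S),\qquad R_J+R<\tilde D_{1-a}(\rho_{UB}\|\rho_U\otimes\rho_B).$$
It also states that the warden's trace distance decays with exponent at least $\frac a2\big(R_J+R-\tilde D_{1+a}(\rho_{UE}\|\rho_U\otimes\rho_E)\big)$.

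This cannot hold for the state that the encoder actually induces. Take the phase channel with $\lambda=(0.9,0.1)$ and $L=64$, let $U=X$ be uniform on the non-zero letters with $\rho_{S|u}=\Phi_u$, and set $a=1/4$. The three divergences are $H_{4/5}(\lambda)<0.54$, $6$, and $0$. With $R_J=0.6$, the rate $R=5.35$ would be achievable with exponent $5.95/8>0.74$. However, $r^*=\log(5/3)<0.74$, so (13) limits the rate of every such code to $\log33<5.05$.

The proof in [1] evaluates covertness on the ideal codeword states rather than on the output of the Uhlmann isometry. Adding the distance between the two, which its error analysis already bounds, repairs the statement and leaves the asymptotic trace distance regions of [1] intact. Theorem 4 shows that a different code could not avoid an extra term.

**Remark 2 (Noisy Wardens).** Pass the alarm through a binary symmetric channel with crossover probability in $(0,\frac12)$. This makes $\rho_0$ full rank and cannot decrease $\mathrm C(0)$. It leaves $\mathrm C(\infty)$ unchanged, because the noise is invertible as a linear map. The gap between $\mathrm C(\infty)$ and $\mathrm C(0)$ therefore persists.

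The loss under relative entropy, in contrast, uses the fact that $\rho_0$ is singular. If $\rho_0$ has full rank, Theorem 2 with small $r>0$ and Fannes' inequality give $\mathrm C_{\mathbb D}\ge I(U;B)-I(U;S)$ for every admissible ensemble.

## V. Conclusions and Open Problems

With entangled CSI, the covert capacity can depend on the covertness metric and on how fast it must vanish. We gave an inner bound for every channel and every exponent, and proved it optimal for symmetric alarm channels. For classical CSI and a classical receiver, a long key makes all these capacities equal.

For alarm channels without symmetry and $r>0$, our two bounds can differ in the penalty charged to the innocent letter, and the capacity remains open. We also do not know which mixed states $\rho_{\bar SS}$ admit a gap, or whether the keyless capacity can be positive under trace distance and zero under relative entropy.

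## Appendix A: Proof of Lemma 1

The projector $Q_u$ commutes with both $\rho_S$ and $\mathcal E(\nu_u)$. Markov's inequality in a common eigenbasis, followed by data processing, gives
$$\operatorname{Tr}Z=\sum_u\operatorname{Tr}[\bar Q_u\mathcal E(\nu_u)]\le\mu^{1-\alpha}\sum_u\tilde Q_\alpha(\nu_u\|\rho_S)=\frac{\epsilon^3\kappa}{5v_S}.$$
By (1),
$$Q_u\nu_uQ_u\le v_SQ_u\mathcal E(\nu_u)Q_u\le v_S\mu\rho_S.$$
Conjugating by $G$ and using $G\rho_SG\le\rho_S$ proves the first claim. The same argument gives $GZG\le\epsilon^2\rho_S$.

Next, the operator $(\sqrt\epsilon\,\mathbb I+\bar Q_u/\sqrt\epsilon)\,\nu_u\,(\sqrt\epsilon\,\mathbb I+\bar Q_u/\sqrt\epsilon)$ is positive semi-definite. Expanding it shows that
$$Q_u\nu_uQ_u\le(1+\epsilon)\nu_u+(1+\epsilon^{-1})\bar Q_u\nu_u\bar Q_u.$$
Sum over $u$, add $\operatorname{Tr}_A\omega_*$, and conjugate by $G$. This gives the second claim:
$$\operatorname{Tr}_A\tilde\omega\le(1+\epsilon)G\rho_SG+(1+\epsilon^{-1})GZG\le(1+\epsilon)^2\rho_S.$$

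Finally, $Y_*-\tilde Y_*=\bar GY_*$, and $Y_u-\tilde Y_u=\bar GY_u+G\bar Q_uY_u$ is a sum of two terms with orthogonal ranges. The definition of $G$ gives $\operatorname{Tr}[\bar G\rho_S]\le v_S\epsilon^{-2}\operatorname{Tr}Z$. Hence
$$\sum_i\|Y_i-\tilde Y_i\|_2^2=\operatorname{Tr}[\bar G\rho_S]+\operatorname{Tr}[GZ]\le\frac{2v_S}{\epsilon^2}\operatorname{Tr}Z\le\gamma.\qquad∎$$

## Appendix B: Proof of Lemma 2

We use the standard combination of pinching and exponential tilting, as in [16], [20]. Choose $k$ such that $\eta'\triangleq2d\log(k+1)/k\le\eta/4$. Group the positions of $T$ that carry the same letter into blocks of length $k$, ignoring fewer than $Lk$ leftover positions.

Measure each block with letter $u$ in a common eigenbasis of $\rho_S^{\otimes k}$ and $\mathcal E_{\rho_S^{\otimes k}}(\sigma_u^{\otimes k})$. Let $a_u$ and $b_u$ be the outcome distributions under $\sigma_u^{\otimes k}$ and $\rho_S^{\otimes k}$. For $s\ge0$, define
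$$\psi(s)=\frac1k\sum_{u\ge1}p_u\log\sum_ya_u(y)^{1+s}b_u(y)^{-s}.$$
This function is smooth and convex, with $\psi(0)=0$. By (1), for $s>0$,
$$\frac{\psi(s)}s\ge\sum_{u\ge1}p_u\tilde D_{1+s}(\sigma_u\|\rho_S)-\eta'.\tag{14}$$

Let $\Gamma$ be the event that the sum of $\log(a_u/b_u)$ over all blocks is at least $n(\psi'(s)-\eta')$. Then
$$\operatorname{Tr}[\Gamma\rho_S^{\otimes|T|}]\le z_n2^{-n(\psi'(s)-\eta')}.$$
It remains to choose $s$ such that $\psi'(s)\ge J(r)-3\eta'$ and $z_n\ge\frac122^{-nr}$ for large $n$.

If $r=0$, take $s=0$. The law of large numbers gives $z_n\to1$, and (14) gives $\psi'(0)\ge J(0)-\eta'$.

Now let $r>0$. For large $n$, $\Gamma$ contains the outcome sequences whose empirical distributions are roundings of the tilted distributions proportional to $a_u^{1+s}b_u^{-s}$. The method of types gives
$$z_n\ge2^{-nI(s)-o(n)},\qquad I(s)=s\psi'(s)-\psi(s).$$
The function $J$ is concave, and hence continuous on $(0,\infty)$. Choose $r'\in(0,r)$ with $J(r')\ge J(r)-\eta'$. Since $I$ is continuous and $I(0)=0$, one of two cases holds.

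- Some $s>0$ has $I(s)=r'$. Then (14) gives $\psi'(s)=(\psi(s)+r')/s\ge J(r')-\eta'$.
- All $s$ have $I(s)<r'$. Take $s\ge r'/\eta'$. Convexity and (14) give $\psi'(s)\ge\psi(s)/s\ge J(r')-2\eta'$.

In both cases $\psi'(s)\ge J(r)-3\eta'$ and $z_n\ge2^{-nr'-o(n)}$, which exceeds $2^{-nr}$ for large $n$. ∎
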